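\documentclass[a4paper,12pt]{amsart}
\usepackage[a4paper,hscale=0.75,vscale=0.78,centering]{geometry}
\usepackage{amsmath,amssymb,mathtools}
\usepackage{hyperref}

\newcommand{\KL}{\operatorname{D_{KL}}}
\newcommand{\Jef}{\operatorname{D_{J}}}
\newcommand{\D}{\operatorname{D}}
\newcommand{\NI}{\operatorname{NI}}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\dd}{\mathrm{d}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\begin{document}
\title[Best Response flow via a pointwise identity]{Convergence of the
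Mean-Field Best Response flow via a pointwise entropy identity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of the theorem of Lascu, Majka and Szpruch on the
exponential convergence of the \textit{Mean-Field Best Response} flow in
entropy-regularized convex-concave games. The rate follows from a scalar
differential identity, Tonelli's theorem and a first-order monotonicity
inequality. One further estimate shows that the Lyapunov function is
differentiable at every positive time and that its dissipation dominates the
Jeffreys divergence. The argument also constructs the mixed Nash equilibrium.
\end{abstract}

\maketitle

\section{Introduction}
Zero-sum games between two probability measures serve as models for adversarial
training in machine learning \cite{Hsieh,Domingo}. A natural way to solve them
is to let each player move steadily towards an entropy-regularized best
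response. Lascu, Majka and Szpruch \cite[Theorem 2.3]{LMS} proved that the
resulting \textit{Mean-Field Best Response} (MF-BR) flow converges
exponentially fast whenever the payoff is convex-concave with bounded first and
second flat derivatives. The exponent is the learning rate, however weak the
regularization.

This paper gives a simpler proof of that theorem, with the same hypotheses,
conclusions and constants. The proof uses only one-variable calculus and the
basic theorems of Lebesgue integration.

\subsection{Notation and setup}
Fix Borel sets $\X,\Y\subseteq\mathbb R^d$ carrying strictly positive
probability densities $\pi=e^{-U^\pi}$ and $\rho=e^{-U^\rho}$. We write
$\mathcal P$ for probability measures and $\mathcal P_{\rm ac}$ for the
absolutely continuous ones, which we identify with their densities. For
$\sigma>0$ and $F:\mathcal P(\X)\times\mathcal P(\Y)\to\mathbb R$, the game is
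\begin{equation}\label{eq:game}
\min_{\nu}\max_{\mu}V^\sigma(\nu,\mu),\qquad
V^\sigma(\nu,\mu)\coloneqq F(\nu,\mu)
+\frac{\sigma^2}{2}\big(\KL(\nu|\pi)-\KL(\mu|\rho)\big),
\end{equation}
where $\KL\in[0,\infty]$ is the relative entropy. The Jeffreys divergence is
$\Jef(\nu,\nu')\coloneqq\KL(\nu|\nu')+\KL(\nu'|\nu)$.

We regard a pair of functions, one on $\X$ and one on $\Y$, as a single
function on the disjoint union $\Z\coloneqq\X\sqcup\Y$. This applies to
$\gamma\coloneqq(\pi,\rho)$ and to the elements $m=(\nu,\mu)$ and
$m'=(\nu',\mu')$ of
$\M\coloneqq\mathcal P_{\rm ac}(\X)\times\mathcal P_{\rm ac}(\Y)$. An integral
with no indicated domain is the Lebesgue integral over $\Z$, and $\|\cdot\|_1$
is the norm of $L^1(\Z)$. We use the standard non-negative form of the entropy
integrand,
\[
\phi(p,q)\coloneqq p\log\frac pq-p+q\ \geq 0,\qquad p\geq0,\ q>0.
\]
For $m,m'\in\M$ with $m'>0$, set
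\[
\D(m|m')\coloneqq\KL(\nu|\nu')+\KL(\mu|\mu')=\int\phi(m,m').
\]
We say that $m$ has \textit{finite entropy} if $\D(m|\gamma)<\infty$. The
Nikaid\^o--Isoda error of such a pair is
\[
\NI(m)\coloneqq\sup_{m'}\big(V^\sigma(\nu,\mu')-V^\sigma(\nu',\mu)\big)\geq0.
\]
It suffices to take $m'$ of finite entropy, because every other pair of
probability measures contributes $-\infty$. A \textit{mixed Nash equilibrium}
(MNE) is a saddle point of $V^\sigma$, that is, a pair of finite entropy with
$\NI(m)=0$.

\subsection{Mean-field best response dynamics}
The regularized best responses to $m\in\M$ are the probability densities
\[
\Psi_\sigma(m)\propto
\pi\exp\Big(-\frac{2}{\sigma^2}\frac{\delta F}{\delta\nu}(m,\cdot)\Big),
\qquad
\Phi_\sigma(m)\propto
\rho\exp\Big(\frac{2}{\sigma^2}\frac{\delta F}{\delta\mu}(m,\cdot)\Big),
\]
with flat derivatives as in Definition \ref{def:flat}. Put
$B(m)\coloneqq(\Psi_\sigma(m),\Phi_\sigma(m))$ and
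\begin{equation}\label{eq:ell}
\ell(m)\coloneqq\log\frac{B(m)}{\gamma}
=\frac{2}{\sigma^2}\Big(-\frac{\delta F}{\delta\nu}(m,\cdot),\,
\frac{\delta F}{\delta\mu}(m,\cdot)\Big)-\big(\log Z(m),\,\log Z'(m)\big),
\end{equation}
where $Z(m)$ and $Z'(m)$ normalize the two densities. With learning rate
$\alpha>0$, the MF-BR flow is
\begin{equation}\label{eq:flow}
\dot m_t=\alpha(b_t-m_t),\qquad b_t\coloneqq B(m_t).
\end{equation}
As in \cite{LMS}, a solution is a curve $m_t=(\nu_t,\mu_t)$ in $\M$ such that,
for each $z\in\Z$, the function $t\mapsto m_t(z)$ is $C^1$ on $[0,\infty)$ and
satisfies \eqref{eq:flow}. We abbreviate $\ell_t\coloneqq\ell(m_t)$. The
Lyapunov function of \cite{LMS} is
\[
L(t)\coloneqq\D(m_t|b_t)
=\KL(\nu_t|\Psi_\sigma(m_t))+\KL(\mu_t|\Phi_\sigma(m_t)).
\]

\subsubsection{Sketch of the proof}
If one differentiates $L$ under the integral sign, one must dominate
$\dot m_t\log(m_t/b_t)$, where the ratio $m_t/b_t$ may be unbounded. The
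difficult part of this expression is $-\alpha$ times the integrand of $L$
itself. It therefore disappears if the integrating factor $e^{\alpha t}$ is
applied \emph{before} integrating in space. At each point of $\Z$,
\[
\partial_t\big(e^{\alpha t}\phi(m_t,b_t)\big)
=e^{\alpha t}\big(-\alpha\phi(b_t,m_t)+\alpha^{-1}\dot m_t\dot\ell_t\big).
\]
We integrate this first in time and then in space. The terms containing $\phi$
have a sign, so Tonelli's theorem applies to them without any estimate. The
last term has a non-positive integral over $\Z$, because $-\ell$ is a monotone
operator. Hence $e^{\alpha t}L(t)\leq L(0)$.

\subsection{Our contribution}
The theorem and its Lyapunov function are those of \cite{LMS}. Our contribution
is the proof, which removes three parts of the original one.
\begin{itemize}
\item In \cite[Lemma 3.3 and Step 1]{LMS}, the derivative of the entropy
integrand is split into three terms, and integrable upper and lower envelopes
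are built for each. We need no envelope for the entropy terms to obtain the
rate, and only the bound \eqref{eq:reverse} to obtain differentiability.
\item In \cite[Step 2]{LMS}, the remainder is expanded in the four second
derivatives of $F$. Two blocks are shown to have a sign, and the other two
cancel by a Schwarz theorem for flat derivatives \cite[Lemma B.2]{LMS}. We read
off the sign from a first-order inequality. Second derivatives serve only to
show that $\dot\ell_t$ exists and is bounded and continuous.
\item The bound on $\NI$ in \cite[Lemma 3.4]{LMS} passes through exact best
responses and first-order optimality conditions. Here it is a rewriting of the
same first-order inequality.
\end{itemize}
We retain the elementary density bounds of \cite{CRW,LMS} and the chain rule,
and we prove both. For completeness we also construct the flow and the MNE. The
latter requires neither the Kakutani--Fan--Glicksberg theorem nor the growth
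conditions on $U^\pi,U^\rho$ used in \cite[Theorem A.4]{LMS}.

\subsection{Related works}
\subsubsection{Best response and logit dynamics}
Exponential decay of the duality gap under best response dynamics in
finite-dimensional zero-sum games is due to Harris \cite{Harris} and to
Hofbauer and Sorin \cite{HSorin}; see \cite{Ghosh} for recent extensions. For
finitely many strategies, \eqref{eq:flow} is the logit dynamic. In that
setting, Lyapunov functions of the type of $L$ appear in \cite{HH} for zero-sum
games and in \cite{HS} for stable, that is, monotone games. The idea that
monotonicity gives the remainder its sign belongs to this line of work. It is
also used for finite-dimensional variational inequalities in
\cite{CKA,Hough,Harks}. The monotonicity of the operator associated with a
saddle function is due to Rockafellar \cite{Rock}.

Logit dynamics on continuous strategy sets were studied by Perkins and Leslie
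\cite{PL} and by Lahkar and Riedel \cite{LR}. The latter prove convergence in
negative semidefinite games on a state space of measures with bounded
densities. The integrability problem described above comes from allowing every
initial condition of finite entropy, and it does not arise in finite
dimensions.

\subsubsection{Mean-field optimization and games}
Chen, Ren and Wang \cite{CRW} treated the single-player flow, and \cite{LMS}
adapts their estimates to games. Kim et al.\ \cite{Kim} analyze a
time-discretization by a discrete version of the argument of \cite{LMS}.
Two-sided entropy bounds on optimality gaps, which we recover from Lemma
\ref{lem:convex}, go back to \cite{NWS,Chizat} for minimization and appear in
\cite{Lu,LMS} for games. We are not aware of an earlier proof of the full
theorem other than that of \cite{LMS}.

\section{Main results}
We work under Assumptions 1--3 of \cite{LMS}, merging the constants within each
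assumption.

\begin{assumption}[Convexity-concavity]\label{as:1}
The function $F$ has flat derivatives in both variables, and for all
$\nu,\nu'\in\mathcal P(\X)$ and $\mu,\mu'\in\mathcal P(\Y)$,
\begin{align*}
F(\nu',\mu)-F(\nu,\mu)&\geq
\int_\X\frac{\delta F}{\delta\nu}(\nu,\mu,x)\,(\nu'-\nu)(\dd x),\\
F(\nu,\mu')-F(\nu,\mu)&\leq
\int_\Y\frac{\delta F}{\delta\mu}(\nu,\mu,y)\,(\mu'-\mu)(\dd y).
\end{align*}
\end{assumption}

\begin{assumption}[Bounded first derivatives]\label{as:2}
Both first-order flat derivatives of $F$ are bounded in absolute value by a
constant $C_1$.
\end{assumption}

\begin{assumption}[Bounded second derivatives]\label{as:3}
The four second-order flat derivatives of $F$ exist and are bounded in absolute
value by a constant $C_2$.
\end{assumption}

Under Assumption \ref{as:2}, each of the two terms on the right of
\eqref{eq:ell} is bounded by $2C_1/\sigma^2$. Hence, with
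$K\coloneqq e^{4C_1/\sigma^2}$,
\begin{equation}\label{eq:K}
K^{-1}\gamma\leq B(m)\leq K\gamma,\qquad m\in\M.
\end{equation}
Since $\ell(m)$ is bounded, we also have
\begin{equation}\label{eq:change}
\D(m'|\gamma)=\D(m'|B(m))+\int\ell(m)\,m',\qquad m,m'\in\M.
\end{equation}
In particular, $L(t)<\infty$ exactly when $m_t$ has finite entropy.

\begin{proposition}[Existence of the flow]\label{prop:flow}
Under Assumptions \ref{as:2} and \ref{as:3}, equation \eqref{eq:flow} has a
unique solution for each initial condition $m_0\in\M$.
\end{proposition}

The main result is \cite[Theorem 2.3]{LMS}, which reads as follows.

\begin{theorem}[Dissipation and exponential convergence]\label{thm:main}
Let Assumptions \ref{as:1}, \ref{as:2} and \ref{as:3} hold, and let $(m_t)$
solve \eqref{eq:flow}. If $L(0)<\infty$, then $L$ is continuously
differentiable on $(0,\infty)$, with
\begin{equation}\label{eq:dissipation}
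L'(t)\leq-\alpha\big(\Jef(\nu_t,\Psi_\sigma(m_t))
+\Jef(\mu_t,\Phi_\sigma(m_t))\big),\qquad t>0,
\end{equation}
and for all $t\geq0$,
\begin{equation}\label{eq:rates}
L(t)\leq e^{-\alpha t}L(0),\qquad
\NI(m_t)\leq\frac{\sigma^2}{2}e^{-\alpha t}L(0).
\end{equation}
If $L(0)=\infty$, then $L(t)=\infty$ for all $t\geq0$.
\end{theorem}

\begin{corollary}[Convergence to the MNE]\label{cor:mne}
Under Assumptions \ref{as:1}, \ref{as:2} and \ref{as:3}, the game
\eqref{eq:game} has exactly one MNE $m^*=(\nu^*_\sigma,\mu^*_\sigma)$. Every
solution of \eqref{eq:flow} with $L(0)<\infty$ satisfies
\[
2\TV^2(\nu_t,\nu^*_\sigma)+2\TV^2(\mu_t,\mu^*_\sigma)
\leq\KL(\nu_t|\nu^*_\sigma)+\KL(\mu_t|\mu^*_\sigma)\leq e^{-\alpha t}L(0).
\]
\end{corollary}

\begin{corollary}[Bilinear payoffs]\label{cor:bilinear}
Let $F(\nu,\mu)=\int_\Y\int_\X f(x,y)\,\nu(\dd x)\mu(\dd y)$ with $f$ bounded
and measurable. If $m_0$ has finite entropy, then
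$\NI(m_t)\leq e^{-\alpha t}\NI(m_0)$.
\end{corollary}

\begin{remark}
In \cite{LMS}, the condition $L(0)<\infty$ is written after the
differentiability claim, although the envelopes used to prove that claim
already require it. The last sentence of Theorem \ref{thm:main} shows that
nothing is lost by stating it first, since otherwise $L$ is identically
infinite.
\end{remark}

\section{Proof of Theorem \ref{thm:main}, Corollary \ref{cor:mne} and
Corollary \ref{cor:bilinear}}
The proof of the theorem has three steps:
\begin{itemize}
\item we integrate a scalar identity to get an exact formula for $L(t)$;
\item we find the sign of its remainder, which gives \eqref{eq:rates};
\item we differentiate the formula, which gives \eqref{eq:dissipation}.
\end{itemize}
It uses two lemmas, whose short proofs are in Appendix \ref{app:aux}. The first
contains everything we need from convexity-concavity.

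\begin{lemma}\label{lem:convex}
Let Assumptions \ref{as:1} and \ref{as:2} hold. For all $m,m'\in\M$,
\begin{equation}\label{eq:monotone}
\int\big(\ell(m')-\ell(m)\big)(m'-m)\leq0.
\end{equation}
If $m$ and $m'$ have finite entropy, then also
\begin{equation}\label{eq:gap}
V^\sigma(\nu,\mu')-V^\sigma(\nu',\mu)
\leq\frac{\sigma^2}{2}\big(\D(m|B(m))-\D(m'|B(m))\big),
\end{equation}
with equality when $F$ is bilinear.
\end{lemma}

The second records the regularity of a solution. It makes no reference to
entropy.

\begin{lemma}\label{lem:regular}
Let Assumptions \ref{as:2} and \ref{as:3} hold, let $(m_t)$ solve
\eqref{eq:flow}, and set $w\coloneqq m_0+K\gamma\in L^1(\Z)$. Then, at every
point of $\Z$:
\begin{enumerate}
\item[(i)] $m_t\leq w$, $b_t\leq w$, $|\dot m_t|\leq\alpha w$ and
$m_t\geq(1-e^{-\alpha t})K^{-2}b_t$ for all $t\geq0$;
\item[(ii)] $t\mapsto\ell_t$ is $C^1$ on $[0,\infty)$, and
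$|\dot\ell_t|\leq C\coloneqq16\alpha C_2/\sigma^2$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:main}]
\emph{Step 1: An exact formula for $L$.}
Fix a point of $\Z$ and let $t>0$, so that $m_t>0$. We have
$\partial_p\phi=\log(p/q)$, $\partial_q\phi=1-p/q$ and
$\phi(p,q)+\phi(q,p)=(p-q)\log(p/q)$. Since $\dot b_t=b_t\dot\ell_t$ and
$\dot m_t=\alpha(b_t-m_t)$,
\begin{align*}
\partial_t\phi(m_t,b_t)
&=\dot m_t\log\frac{m_t}{b_t}+(b_t-m_t)\dot\ell_t\\
&=-\alpha\phi(m_t,b_t)-\alpha\phi(b_t,m_t)+\alpha^{-1}\dot m_t\dot\ell_t.
\end{align*}
Apply the integrating factor $e^{\alpha t}$, integrate over $[\varepsilon,t]$
and let $\varepsilon\downarrow0$. By continuity of $\phi$ on
$[0,\infty)\times(0,\infty)$ and monotone convergence,
\[
e^{\alpha t}\phi(m_t,b_t)+\alpha\int_0^te^{\alpha s}\phi(b_s,m_s)\,\dd s
=\phi(m_0,b_0)+\frac1\alpha\int_0^te^{\alpha s}\dot m_s\dot\ell_s\,\dd s.
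\]
The first three terms are non-negative, and
$|\dot m_s\dot\ell_s|\leq\alpha Cw$ by Lemma \ref{lem:regular}. We may
therefore integrate over $\Z$ by the Fubini--Tonelli theorem. With
$R(s)\coloneqq\D(b_s|m_s)\geq0$ and $Q(s)\coloneqq\int\dot m_s\dot\ell_s$, this
gives the following identity in $[0,\infty]$:
\begin{equation}\label{eq:identity}
e^{\alpha t}L(t)+\alpha\int_0^te^{\alpha s}R(s)\,\dd s
=L(0)+\frac1\alpha\int_0^te^{\alpha s}Q(s)\,\dd s.
\end{equation}

\emph{Step 2: Exponential convergence.}
By dominated convergence, again with the bound $\alpha Cw$, and by
\eqref{eq:monotone},
\[
Q(t)=\lim_{h\downarrow0}\int
\frac{m_{t+h}-m_t}{h}\cdot\frac{\ell_{t+h}-\ell_t}{h}\leq0.
\]
Thus \eqref{eq:identity} yields $e^{\alpha t}L(t)\leq L(0)$. If $L(0)<\infty$,
then $m_t$ has finite entropy. Taking $m=m_t$ in \eqref{eq:gap} and dropping
the last term, we get $\NI(m_t)\leq\frac{\sigma^2}{2}L(t)$. This proves
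\eqref{eq:rates}.

\emph{Step 3: Differentiability and dissipation.}
By Lemma \ref{lem:regular}(i),
\begin{equation}\label{eq:reverse}
0\leq\phi(b_t,m_t)\leq b_t\log\frac{b_t}{m_t}+m_t
\leq\Big(1+\log\frac{K^2}{1-e^{-\alpha t}}\Big)w,\qquad t>0.
\end{equation}
The integrands of $R$ and $Q$ are continuous in $t$, so dominated convergence
shows that $R$ and $Q$ are finite and continuous on $(0,\infty)$. They are
integrable near $0$, because $Q$ is bounded and the singularity in
\eqref{eq:reverse} is logarithmic. Both time integrals in \eqref{eq:identity}
are therefore finite and $C^1$ on $(0,\infty)$. If $L(0)=\infty$, it follows
that $L\equiv\infty$. Otherwise $L\in C^1(0,\infty)$, and differentiating
\eqref{eq:identity} gives
\[
L'(t)=-\alpha\big(L(t)+R(t)\big)+\alpha^{-1}Q(t)
\leq-\alpha\big(L(t)+R(t)\big).
\]
This is \eqref{eq:dissipation}, since $L+R$ is the sum of the two Jeffreys
divergences.
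\end{proof}

The MNE played no role above, so we may use the theorem to construct it.

\begin{proof}[Proof of Corollary \ref{cor:mne}]
Take any solution with $L(0)<\infty$, for example the one starting at $\gamma$.
Pinsker's inequality \eqref{eq:pinsker} and \eqref{eq:rates} give
\[
\|\dot m_t\|_1=\alpha\|b_t-m_t\|_1\leq2\alpha\sqrt{L(t)}
\leq2\alpha e^{-\alpha t/2}\sqrt{L(0)}.
\]
Hence $m_t$ and $b_t$ converge in $L^1$ to a common limit $m^*\in\M$. The map
$B$ is continuous by \eqref{eq:lipschitz}, so $B(m^*)=m^*$, and $m^*$ has
finite entropy by \eqref{eq:K}. For any $m$ of finite entropy, \eqref{eq:gap}
applied to $(m^*,m)$ reads
\[
V^\sigma(\nu^*_\sigma,\mu)-V^\sigma(\nu,\mu^*_\sigma)
\leq-\frac{\sigma^2}{2}\D(m|m^*).
\]
Taking the supremum over $m$ shows that $\NI(m^*)=0$, so $m^*$ is an MNE.
Changing signs shows that $\NI(m)\geq\frac{\sigma^2}{2}\D(m|m^*)$, so there is
no other. The stated bounds follow from this last inequality, \eqref{eq:rates}
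and \eqref{eq:pinsker}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:bilinear}]
The three assumptions hold with flat derivatives $\int_\Y f(x,y)\mu(\dd y)$ and
$\int_\X f(x,y)\nu(\dd x)$. Now \eqref{eq:gap} is an equality, and its
right-hand side is largest at $m'=B(m)$. Hence
$\NI(m_t)=\frac{\sigma^2}{2}L(t)$ for all $t\geq0$, and \eqref{eq:rates}
applies.
\end{proof}

\appendix
\numberwithin{equation}{section}

\section{Technical results and proofs}
\subsection{Auxiliary results}\label{app:aux}
The next two proofs complete the proof of Theorem \ref{thm:main}.

\begin{proof}[Proof of Lemma \ref{lem:convex}]
Subtract the first inequality of Assumption \ref{as:1} from the second. The
constants in \eqref{eq:ell} integrate to zero against $\nu'-\nu$ and
$\mu'-\mu$, so
\begin{equation}\label{eq:basic}
F(\nu,\mu')-F(\nu',\mu)\leq\frac{\sigma^2}{2}\int\ell(m)(m'-m),
\end{equation}
with equality for bilinear $F$. The left-hand side changes sign when $m$ and
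$m'$ are exchanged, so adding the two versions gives \eqref{eq:monotone}. To
get \eqref{eq:gap}, add $\frac{\sigma^2}{2}(\D(m|\gamma)-\D(m'|\gamma))$ to
both sides of \eqref{eq:basic} and use \eqref{eq:change}.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:regular}]
Part (i) follows from \eqref{eq:flow}, \eqref{eq:K} and Duhamel's formula
\begin{equation}\label{eq:duhamel}
m_t=e^{-\alpha t}m_0+\alpha\int_0^te^{-\alpha(t-s)}B(m_s)\,\dd s.
\end{equation}
In particular $|m_s-m_t|\leq\alpha|s-t|w$, so $t\mapsto m_t$ is continuous in
$L^1$.

Part (ii) is the chain rule. Let $g(m)$ be $\frac{\delta F}{\delta\nu}(m,x)$ or
$\frac{\delta F}{\delta\mu}(m,y)$, with $x$ or $y$ fixed. Applying Definition
\ref{def:flat} along the segments
$(\nu,\mu)\to(\nu',\mu)\to(\nu',\mu')$ gives
\begin{equation}\label{eq:increment}
g(m')-g(m)=\int k_{m,m'}\,(m'-m).
\end{equation}
Here $k_{m,m'}$ is, on $\X$, the average of $\delta g/\delta\nu$ over the first
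segment and, on $\Y$, the average of $\delta g/\delta\mu$ over the second. It
is bounded by $C_2$ and, at each point of $\Z$, continuous in $(m,m')$. Take
$m=m_t$ and $m'=m_s$, divide by $s-t$ and let $s\to t$. Dominated convergence,
with the bound $\alpha C_2w$, shows that
\[
\frac{\dd}{\dd t}g(m_t)=\int k_{m_t,m_t}\,\dot m_t
\]
exists and is continuous in $t$. Its absolute value is at most
$C_2\|\dot m_t\|_1\leq4\alpha C_2$.

On $\X$ we have $\ell_t=a_t-\log\int_\X e^{a_t}\pi\,\dd x$, where
$a_t\coloneqq-\frac{2}{\sigma^2}\frac{\delta F}{\delta\nu}(m_t,\cdot)$ is
bounded and $C^1$ in $t$, with $|\dot a_t|\leq C/2$. Hence
$\dot\ell_t=\dot a_t-\int_\X\dot a_t\,b_t\,\dd x$ is continuous in $t$ and
bounded by $C$. The same argument applies on $\Y$.
\end{proof}

\subsection{Existence and uniqueness of the flow}
This is the usual Picard argument in an exponentially weighted metric; compare
\cite[Proposition 2.2]{LMS}.

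\begin{proof}[Proof of Proposition \ref{prop:flow}]
Formula \eqref{eq:increment} holds for arbitrary $m,m'\in\M$. It shows that
each of the two terms in \eqref{eq:ell} changes by at most
$2C_2\sigma^{-2}\|m-m'\|_1$ between $m$ and $m'$. With
$\Lambda\coloneqq8KC_2/\sigma^2$, we deduce from \eqref{eq:K} that
\begin{equation}\label{eq:lipschitz}
|B(m)-B(m')|\leq\tfrac12\Lambda\|m-m'\|_1\,\gamma,\qquad
\|B(m)-B(m')\|_1\leq\Lambda\|m-m'\|_1.
\end{equation}
The set $\M$ is closed, bounded and convex in $L^1(\Z)$. Thus
$C([0,\infty),\M)$ is complete for the metric
$\sup_{t\geq0}e^{-\alpha\Lambda t}\|m_t-m'_t\|_1$, and the right-hand side of
\eqref{eq:duhamel} maps this space into itself. By \eqref{eq:lipschitz}, the
Lipschitz constant of this map is at most
\[
\alpha\Lambda\int_0^\infty e^{-\alpha(1+\Lambda)u}\,\dd u
=\frac{\Lambda}{1+\Lambda}<1,
\]
so it has a unique fixed point $(m_t)$. By the first bound in
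\eqref{eq:lipschitz}, $s\mapsto B(m_s)(z)$ is continuous for every $z$. The
densities defined pointwise by \eqref{eq:duhamel} are therefore $C^1$ in $t$
and solve \eqref{eq:flow}. Conversely, every solution satisfies
\eqref{eq:duhamel} and is continuous in $L^1$, so it equals this fixed point.
\end{proof}

\section{Notation and definitions}
The total variation distance is
$\TV(\nu,\nu')\coloneqq\sup_A|\nu(A)-\nu'(A)|$, the supremum being over Borel
sets. For densities it is half the $L^1$ distance. Pinsker's inequality
\cite[Lemma 2.5]{Tsybakov}, which we use only in Corollary \ref{cor:mne},
states that
\begin{equation}\label{eq:pinsker}
2\TV^2(\nu,\nu')\leq\KL(\nu|\nu').
\end{equation}

\begin{definition}[Flat derivative]\label{def:flat}
A flat derivative in $\nu$ of
$g:\mathcal P(\X)\times\mathcal P(\Y)\to\mathbb R$ is a function
$\frac{\delta g}{\delta\nu}(\nu,\mu,x)$, measurable in $x$ and continuous in
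$(\nu,\mu)$ for total variation, such that for all $\nu,\nu',\mu$,
\[
g(\nu',\mu)-g(\nu,\mu)=\int_0^1\!\int_\X
\frac{\delta g}{\delta\nu}\big(\nu+\varepsilon(\nu'-\nu),\mu,x\big)
\,(\nu'-\nu)(\dd x)\,\dd\varepsilon.
\]
Flat derivatives in $\mu$ are defined in the same way. The second-order flat
derivatives of $F$ are the flat derivatives of
$\frac{\delta F}{\delta\nu}(\cdot,\cdot,x)$ and
$\frac{\delta F}{\delta\mu}(\cdot,\cdot,y)$ for fixed $x$ and $y$.
\end{definition}

In \cite[Definition B.1 and Lemma B.2]{LMS}, flat derivatives are normalized
and are taken jointly continuous in their arguments, with the weak topology on
measures. Such derivatives satisfy Definition \ref{def:flat}, so our hypotheses
cover the setting of that paper.

\end{document}
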